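# Streaming Prediction for Tree Markov Random Fields in Time Set by the Skeleton of the Data

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study exact prediction in a binary Markov random field on a tree $T$ while observations are added, replaced and deleted. With unit-cost arithmetic, the best known time per trial is $O(\chi^*(T))$, where the decomposition potential $\chi^*$ is within one of the treedepth. For fields with no deterministic hidden label, we replace $T$ in this worst-case bound by the *skeleton* spanned by the queried vertex and the currently labelled vertices. The new bound is never larger, and it can be constant when the old one is logarithmic. We also support insertion and deletion of edges in worst-case time linear in the potential of the affected tree. Finally, on a fixed tree and up to a start-up term, a second algorithm has an amortised cost governed by the skeleton of the recently requested vertices.

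## 1 Introduction

Let $T$ be a tree on $n$ vertices carrying hidden labels $u_v\in\{-1,1\}$, whose joint law $P$ is a product of given vertex and edge factors. An observation at $v$ depends on $u_v$ alone. On trial $t$ a vertex $v_t$ is requested, and we must output $P(u_{v_t}=a\mid\mathcal D_{t-1})$, where $\mathcal D_{t-1}$ is the set of observations in force. We then receive $y_t\in\{-1,1,\emptyset\}$. A value $\pm1$ replaces any earlier observation at $v_t$, and $\emptyset$ erases it. Let $L_t$ be the set of vertices observed in $\mathcal D_t$; we call them *labelled*.

This model is due to Herbster, Pasteris and Vitale [1]. As they do, we count arithmetic operations, including division, at unit cost. We assume that the data have positive probability and that $0<P(u_v=1)<1$ for every $v$, which their weights also require. Their main theorem [1, Theorem 5] computes the marginal in $O(\chi^*(T))$ time, where $\chi^*(T)$ is the least height of a recursive splitting of $T$ into edges.

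That bound charges every trial for the whole tree, wherever the data lie. The *skeleton* $K(A)$ of a vertex set $A$ is the smallest subtree containing $A$, with its degree-two vertices outside $A$ suppressed. We prove three results, all deterministic and all with $O(n)$ initialisation time and memory.

1. Trial $t$ can be performed in worst-case time $O(1+\chi^*(K_t))$, where $K_t=K(L_{t-1}\cup\{v_t\})$. This is our main result (Theorem 11). Always
$$\chi^*(K_t)\le\min\{\chi^*(T),\ 2+\log_2(|L_{t-1}|+1)\}.$$
2. In a forest whose edges are inserted and deleted, every marginal, factor change, insertion and deletion takes worst-case time $O(1+\chi^*(S))$, where $S$ is the tree concerned (Theorem 8).
3. On a fixed tree, a different algorithm serves a repeated request in amortised time $O(1+\chi^*(K(W_t)))$, where $W_t$ is the set of vertices requested since the previous request for $v_t$. The total time has an additional term $O(n+n\chi^*(T))$ (Theorem 12).

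For a hidden Markov chain whose observations expire after $w$ trials, the first result lowers the bound from $O(\log n)$ to $O(\log w)$. The gain does not require the data to be few. Join $\sqrt n$ paths of length $\sqrt n$ at a common end and label one vertex on each. Then $\chi^*(T)$ and $\log|L_{t-1}|$ are both $\Theta(\log n)$, but $\chi^*(K_t)\le2$.

If every vertex is labelled, then $K_t=T$ and the first result only matches [1]. The third can still help: on the same tree, a long stream that cycles through the tips of the paths costs $O(1)$ amortised time per trial.

**Related work.** Delcher et al. [3] gave logarithmic-time updates and queries. The later paper [2] keeps the $O(\chi^*(T))$ bound of [1] and makes the preprocessing linear. Both [1] and [2] need a fixed tree.

Acar et al. [4] allow structural changes in expected logarithmic time. The strongest shape-dependent bound we know for dynamic forests is $O(\min\{\log n,\Delta\})$ for diameter $\Delta$, attained by the UFO trees of De Man et al. [5]. Since $\chi^*=O(\min\{\log n,\Delta\})$, the bound of Theorem 8 is never worse. It is exponentially smaller on the example of [1], in which $n/\log n$ paths of length $\log n$ share an end and $\chi^*=O(\log\log n)$. For general graphs of treedepth $d$, Chen et al. [6] maintain an exactly optimal elimination forest in $2^{O(d^2)}$ time per update.

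Several of our tools are borrowed. We use the maximal tree contraction of Anderson and Blelloch [7], a variant of that of Miller and Reif. The factor $5/6$, and the idea that a disturbed region spreads through only two vertices, come from their $O(\log n)$ analysis for bounded degree. We extend the method to arbitrary degrees and bound its height by $O(\chi^*)$. For this we use subtrees of maximum degree three, whose connection with treedepth appears in [8].

Our pinning of vertices resembles the *expose* operation of top trees [9], and updating a product by division is taken from [1]. Skeletons are a standard device; see the compressed path trees of [10]. Section 4 uses the self-adjusting trees of Sleator and Tarjan [11] and adapts their working-set argument with a new potential. Berendsohn and Kozma [12] prove static optimality for a related structure.

## 2 Contracting a tree

We sum out the vertices of a tree in rounds. Section 2.2 shows that $O(1+\chi^*)$ rounds suffice. Section 2.3 shows that a change can be absorbed in constant time per round.

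### 2.1 Preliminaries

We write $|S|$ for the number of vertices of a tree $S$. A vertex is *interior* if its degree is at least two. The *branches* at $v$ are the components of $S-v$. The split $\Omega(S,v)$ consists of the branches at $v$, each with $v$ reattached. Logarithms are to base two.

**Definition 1** ([1]). *The decomposition potential $\chi^*(S)$ is $0$ if $S$ has at most one edge. Otherwise*
$$\chi^*(S)=1+\min_{v\text{ interior}}\ \max_{R\in\Omega(S,v)}\chi^*(R).$$

This is the recursion that defines the treedepth of the subtree induced by the interior vertices. We use two standard facts [13]: treedepth does not increase under taking minors, and a tree on $m$ vertices has treedepth at most $1+\log m$.

To *suppress* a vertex of degree two is to remove it and join its neighbours.

**Definition 2.** *A **reduction** of $S$ is a tree obtained from $S$ by deleting leaves and suppressing vertices. For nonempty $A\subseteq V(T)$, the **skeleton** $K(A)$ is obtained from $T$ by repeatedly deleting leaves outside $A$, and then suppressing all degree-two vertices outside $A$. The tree $K(\emptyset)$ is empty.*

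Every subtree is a reduction. If $\emptyset\ne A\subseteq B$, then $K(A)$ is a reduction of $K(B)$.

**Lemma 3.**

1. *If $R$ is a reduction of $S$, then $\chi^*(R)\le\chi^*(S)$.*
2. *For nonempty $A$, $\chi^*(K(A))\le2+\log|A|$.*
3. *If $S$ has maximum degree at most $d$, where $d\ge2$, then $S$ has at most $d^{\chi^*(S)}$ edges.*

*Proof.* Deleting a leaf or suppressing a vertex replaces the interior subtree by a minor of it, which gives (1). All vertices of $K(A)$ of degree at most two lie in $A$, so $|K(A)|\le2|A|$, which gives (2). A split has at most $d$ parts, so (3) follows by induction. □

### 2.2 Towers and their height

Let $S$ carry nonnegative vertex factors $\phi_x(a)$ and edge factors $\psi_{xy}(a,b)$. The *weight* of a labelling is the product of all the factors. Let $\rho_a(v)$ be the total weight of the labellings with $u_v=a$.

A vertex $w$ of degree at most two is *eliminated* as follows.

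- If $w$ has two neighbours $x,y$, suppress it and set $\psi_{xy}(a,b)=\sum_c\psi_{xw}(a,c)\phi_w(c)\psi_{wy}(c,b)$.
- If $w$ has one neighbour $x$, delete it and multiply $\phi_x(a)$ by the *message* $\sum_c\psi_{xw}(a,c)\phi_w(c)$.
- If $w$ has no neighbour, delete it, leaving the empty tree.

In the first two cases the weight of a labelling of the remaining vertices is the sum of the old weights of its extensions. So $\rho_a(v)$ is unchanged for every remaining $v$.

**Definition 4.** *Let at most two vertices of $S$ be marked as **pinned**. A vertex is **eligible** in a tree if it is not pinned and has degree at most two there. A **tower** is a sequence $S=S_0,S_1,\dots,S_h$ in which $S_{i+1}$ results from eliminating a maximal independent set $I_i$ of eligible vertices of $S_i$. It ends at the first level $h$ with no unpinned vertex.*

**Lemma 5.** *Let $Q$ be a subtree of $S_i$ with $|Q|\ge2$. Call a vertex of $Q$ exceptional if it is pinned, or if it has degree at most two in $Q$ and a neighbour outside $Q$. If at most $p$ vertices are exceptional, then*
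$$|V(Q)\setminus I_i|\le\tfrac56|Q|+\tfrac{p-1}3 .$$

*Proof.* The leaves of $Q$ outnumber its vertices of degree at least three by at least two. Hence at least $|Q|/2+1$ vertices have degree at most two in $Q$. At least $|Q|/2+1-p$ of these are eligible in $S_i$ and have all their neighbours in $Q$. By maximality, each of them belongs to $I_i\cap V(Q)$ or is adjacent to it. A vertex of $I_i$ has at most two neighbours, so $|I_i\cap V(Q)|\ge(|Q|/2+1-p)/3$. □

**Lemma 6.** *Every tower on $S$ has height $h\le7\chi^*(S)+2$ and total size $O(|S|)$.*

*Proof.* Call a tree *subcubic* if its maximum degree is at most three. Let $\mu_i$ be the largest number of vertices in a subcubic subtree of $S_i$. Parts 1 and 3 of Lemma 3 give $\mu_0\le3^{\chi^*(S)}+1$.

Suppose $|S_i|\ge2$, and take a largest subcubic subtree of $S_{i+1}$. Restoring the vertices suppressed on its edges gives a subcubic subtree of $S_i$. Extend this to an inclusion-maximal subcubic subtree $Q$ of $S_i$. A vertex of degree at most two in $Q$ has no neighbour outside $Q$, because that neighbour could be added. So only pinned vertices are exceptional, and Lemma 5 gives $\mu_{i+1}\le\frac56\mu_i+\frac13$. Equivalently,
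$$\mu_{i+1}-2\le\tfrac56(\mu_i-2).$$

As $3(5/6)^7<1$, some $i\le7\chi^*(S)$ has $\mu_i<3$, and hence $|S_i|\le2$. At most two further rounds remove the unpinned vertices.

Taking $Q=S_i$ in Lemma 5 shows that $|S_i|-2$ also decreases geometrically. Together with $h\le|S|$, this gives the size bound. □

### 2.3 Repairing a tower

Each level is stored with doubly linked adjacency lists, degrees, factors, and flags for membership of $I_i$. A surviving vertex or edge is linked, in both directions, to its copy on the next level. A suppressed vertex is linked in the same way to the edge that replaces it.

A survivor $x$ of round $i$ also stores the product $\gamma^i_x(a)$ of the messages it receives in that round. Thus its factors on consecutive levels satisfy
$$\phi^{i+1}_x(a)=\phi^i_x(a)\,\gamma^i_x(a).\tag{1}$$
We represent such a product by the number of its zero terms and the product of its nonzero terms. A term can then be inserted or removed in constant time. By Lemma 6, a tower can be built greedily in linear time.

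**Lemma 7.** *Suppose a vertex $v$ is pinned or unpinned, with at most two pins both before and after. A tower on $S$ can be turned into a tower for the new pins in $O(1+\chi^*(S))$ time.*

*Proof.* Write $S_i,I_i$ for the old tower. We construct the new tower $S_i',I_i'$ from the bottom up, extending the shorter of the two by copies of its top level where necessary.

At each level, every vertex of $S_i$ or $S_i'$ is either *clean* or *dirty*. Initially only $v$ is dirty, and a dirty vertex remains dirty on all higher levels. A *port* is a dirty vertex with a clean neighbour. We maintain three invariants.

- (a) A clean vertex belongs to both trees. It has the same factor, neighbours and incident edge factors in both.
- (b) In each tree the dirty vertices form a connected, possibly empty, set.
- (c) There are at most two ports.

By (a), a port belongs to both trees and has the same clean neighbours in both. Also, a clean vertex is eligible in both trees or in neither.

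*Opening a port.* Let $p$ be a port of degree at most two in at least one of the trees. To *open* $p$ is to declare its clean neighbours dirty. This preserves (a) and (b). Afterwards $p$ is no longer a port, and only the newly dirty vertices can have become ports.

If $p$ was the only port, there are at most two such vertices. If there was another port, then by (b) $p$ had a dirty neighbour in both trees, so there is only one such vertex. Hence (c) is preserved.

*One round.* We perform three steps.

1. Open each port that lies in $I_i$. The newly dirty vertices are outside $I_i$ by independence, so no port now lies in $I_i$.
2. Let $J$ be the set of clean vertices of $I_i$. By (a), it is an independent set of eligible vertices of $S_i'$. Add eligible dirty vertices of $S_i'$ greedily, keeping independence, to obtain $I_i'$.
3. Open each port that lies in $I_i'$.

To see that $I_i'$ is maximal, consider an eligible vertex outside $J$ that is clean in step 2. It has a neighbour in $I_i$. That neighbour is not a port, so it is clean and lies in $J$. Dirty vertices are covered by the greedy choice.

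The vertices made dirty in step 3 are outside $I_i'$ by independence. They are therefore outside $J$, and hence outside $I_i$. So after step 3, *no port is eliminated in either tree, and the clean vertices eliminated in each tree are exactly $J$.*

We check the invariants at level $i+1$. The new data of a clean survivor depend only on its own data and those of its eliminated neighbours. Those neighbours are clean, which gives (a). A path of dirty vertices between two survivors remains such a path, which gives (b). A dirty survivor that is not a port has only dirty neighbours, and so do its eliminated neighbours. It therefore does not become a port, which gives (c).

*The dirty sets stay small.* Fix either tower, and let $d_i$ be its number of dirty vertices at the start of round $i$. There are at most four openings, so after step 3 the dirty vertices form a subtree $Q$ with $|Q|\le d_i+8$. Every exceptional vertex of $Q$ is a pin or a port. Lemma 5 with $p=4$ gives
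$$d_{i+1}\le\tfrac56(d_i+8)+1,$$
and this is trivial if $|Q|\le1$. Since $d_0=1$, induction yields $d_i\le46$.

*Time.* We leave the old tower untouched until the end. The dirty vertices of both trees, and the edges between them, are kept in scratch memory.

The number of clean neighbours of a dirty vertex is its old degree minus its old number of dirty neighbours, or zero if it is absent from $S_i$. So ports and new degrees are found in constant time. We list all the neighbours of a vertex only if it has degree at most two in one of the trees. Its old adjacency list then has at most two clean entries and $O(1)$ dirty ones.

By (b), no clean vertex has two dirty neighbours in the same tree. Hence every edge between dirty survivors, and its factor, is computed from the dirty part of level $i$.

For a port $x$, we obtain the new $\gamma_x^i$ from the old one by removing the old messages of dirty leaves and inserting the new ones. For any other dirty survivor all the neighbours are dirty, and we compute $\gamma_x^i$ directly. A round thus takes constant time.

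Every nonempty level contains a dirty vertex, because the neighbours of an eliminated dirty vertex are dirty and survive. From that vertex we can test in constant time whether the level consists of pins only. By Lemma 6, both towers end within $7\chi^*(S)+2$ rounds.

Finally we write the $O(1)$ changes per level and discard surplus top levels. A vertex or edge present in both versions of a level keeps its record, so all other pointers stay valid. □

**Theorem 8.** *Consider a forest on $n$ vertices with binary labels and nonnegative factors. After $O(n)$ initialisation, and with memory linear in the current size, each of the following takes worst-case time $O(1+\chi^*(S))$:*

- *computing $\rho_a(v)$, or replacing $\phi_v$;*
- *$\mathrm{link}(x,y)$, which joins two trees by an edge with a given factor;*
- *$\mathrm{cut}(x,y)$, which deletes an edge.*

*Here $S$ is the tree containing $v$, or containing the edge $xy$ while it is present. Isolated vertices can be created and destroyed in constant time.*

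*Proof.* Between operations we keep a tower without pins on every tree.

To compute $\rho_a(v)$, pin $v$. The top level is then the single vertex $v$, whose factor there is $\rho_a(v)$.

To replace $\phi_v$, pin $v$. No elimination uses the factor of a pinned vertex, so it suffices to recompute the factors of the copies of $v$ by (1).

To link, pin $x$ and $y$ in their own trees, extend the towers to equal height, and add the edge $xy$ on every level. No unpinned vertex changes its neighbours, so the result is a tower on $S$ with pins $x,y$.

To cut, pin $x$ and $y$. The edge $xy$ is then present on every level, and we reach its copies from the top. Deleting them and discarding surplus levels leaves a tower with one pin on each side.

In every case we finish by removing the pins. We have used Lemma 7 a constant number of times, on $S$ or its subtrees, and done constant further work per level. Lemmas 3 and 6 give the bound. □

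## 3 Streaming prediction and update via the skeleton

We now return to the fixed tree $T$ and apply Theorem 8 to the skeleton of the data. For this we must supply the factor of a new skeleton edge, and find where a new vertex joins the skeleton. Neither step may walk through $T$.

Root $T$ arbitrarily. After $O(n)$ preprocessing on a word RAM, lowest common ancestors [14] and the ancestor of a vertex at a given depth [15] are available in constant time. Two further quantities then take constant time:

- the first directed edge $e(x,y)$ on the path from $x$ to $y\ne x$;
- the *median* of three vertices, which is the vertex common to the three paths between them and is the deepest of their pairwise lowest common ancestors.

### 3.1 Probabilistic preliminaries

Let $\lambda_x(a)$ be the probability of the current observation at $x$ given $u_x=a$, with $\lambda_x\equiv1$ if $x$ is unlabelled. For any distinct vertices $x,y$ define
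$$\phi_x(a)=P(u_x=a)\lambda_x(a),\qquad \psi_{xy}(a,b)=\frac{P(u_x=a,u_y=b)}{P(u_x=a)P(u_y=b)}.\tag{2}$$

**Lemma 9.** *Let $K$ be a reduction of $T$ containing all vertices labelled in $\mathcal D$. With the factors (2) on $K$, every $v\in V(K)$ has $\rho_a(v)=P(u_v=a,\mathcal D)$. After $O(n)$ preprocessing, any factor in (2) can be computed in constant time.*

*Proof.* First take $\lambda\equiv1$. On $T$, the product of the factors (2) is the usual factorisation of $P$. The message of a leaf $w$ is $\sum_c\psi_{xw}(a,c)P(u_w=c)=1$. If $w$ lies strictly between $x$ and $y$ in $T$, then $u_x$ and $u_y$ are independent given $u_w$, so
$$\sum_c\psi_{xw}(a,c)P(u_w=c)\psi_{wy}(c,b)=\psi_{xy}(a,b).\tag{3}$$
By induction, the weight of a labelling of $K$ is its marginal probability. Multiplying by the likelihoods and summing proves the first claim.

Belief propagation gives all vertex and edge marginals of $P$ in $O(n)$ time. Let $\bar u_x$ be the mean of $u_x$, and let $\sigma_x=1-\bar u_x^2>0$ be its variance. The functions $1$ and $a-\bar u_x$ are an orthogonal basis for functions of $u_x$. Expanding in these bases gives
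$$\psi_{xy}(a,b)=1+\kappa_{xy}(a-\bar u_x)(b-\bar u_y),\qquad \kappa_{xy}=\frac{\operatorname{Cov}(u_x,u_y)}{\sigma_x\sigma_y}.$$
Equation (3) becomes $\kappa_{xy}=\kappa_{xw}\sigma_w\kappa_{wy}$.

For a vertex $z$ with parent $z'$, put $g_z=\sigma_z\kappa_{zz'}$. If $q$ is the lowest common ancestor of $x$ and $y$, it follows that
$$\kappa_{xy}=\frac{\sigma_q}{\sigma_x\sigma_y}\prod_{z\in\operatorname{path}_T(x,y),\ z\ne q}g_z .$$
At each vertex we store the number of zero values $g_z$ on its path to the root, and the product of the nonzero ones. The entries at $x$, $y$ and $q$ determine the displayed product in constant time. □

### 3.2 Locating a vertex

Let $K$ be a reduction of $T$. Its edges correspond to internally disjoint paths whose union is a subtree of $T$. A component of $T-V(K)$ is therefore of one of two kinds:

- it contains the interior of the path of an edge $xy$ of $K$, and its neighbours in $T$ are exactly $x$ and $y$;
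- it is an entire branch of $T$ at some $x\in V(K)$, and its only neighbour is $x$.

For $v\notin V(K)$, let $N(K,v)$ be the neighbour set of the component containing $v$.

We add to the tower an array indexed by the directed edges of $T$. When a leaf $w$ with neighbour $x$ is eliminated, entry $e(x,w)$ holds the record of $w$ and its level. On that level $w$ is the only vertex in its branch of $T$ at $x$, and on higher levels the branch has none. So no entry is claimed twice.

This holds for any vertex-disjoint collection of reductions of $T$. The repair of Lemma 7 maintains the array at constant cost per changed record, by clearing the obsolete entries before writing the new ones.

**Lemma 10.** *Given a tower without pins on a reduction $K$ of $T$, together with this array, we can find $N(K,v)$ for any $v\notin V(K)$ in $O(1+\chi^*(K))$ time.*

*Proof.* Let the levels be $S_0=K,\dots,S_h$. Each nonempty level is a reduction of $T$. Put $N_i=N(S_i,v)$.

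The level $S_{h-1}$ is a single vertex, which forms $N_{h-1}$. We reach it by climbing from any vertex of $K$, moving to a neighbour whenever the current vertex is eliminated.

We then descend. Suppose we hold the record of $N_{i+1}$, as a vertex or an edge of $S_{i+1}$. Let $C$ be the component of $T-V(S_{i+1})$ containing $v$. Any vertex of $S_i$ in $C$ belongs to $I_i$. A suppressed vertex lies in the component of the edge that replaces it. An eliminated leaf lies in a component that is a whole branch at its neighbour. Hence $C$ contains at most one vertex $w$ of $S_i$, found as follows.

- If $N_{i+1}=\{x,y\}$, then $w$ exists exactly when the edge $xy$ was created in round $i$. In that case the edge points to $w$.
- If $N_{i+1}=\{x\}$, then $w$ exists exactly when entry $e(x,v)$ holds a leaf of level $i$. That leaf is $w$.

If there is no such $w$, then $N_i=N_{i+1}$. Otherwise the new component is the part of $C-w$ containing $v$, and
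$$N_i=\{w\}\cup\{x\in N_{i+1}:e(w,x)=e(w,v)\}.$$
The required record is that of $w$ or of one of its at most two edges. Each level takes constant time, and Lemma 6 bounds the number of levels. □

### 3.3 The algorithm

The algorithm is given in Figure 1. The tree $K$ is held in the structure of Theorem 8, and every new vertex or edge receives its factor from (2). An array indexed by $V(T)$ points to the vertices of $K$.

```
Initialisation:  build the tables for T;  K ← empty tree

Prediction at v:
    if K is empty:  create v
    else if v ∉ K:
        N ← N(K, v)
        if N = {x}:  create v;  link(x, v)
        if N = {x, y}:
            z ← median(x, y, v)
            cut(x, y);  create z;  link(x, z);  link(z, y)
            if z ≠ v:  create v;  link(z, v)
    output ρ_a(v) for a = −1, 1

Update at v:
    record or erase the observation;  replace φ_v according to (2)
    if v is unlabelled and has exactly one neighbour x:
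        cut(v, x);  destroy v;  v ← x
    if v is unlabelled and has exactly two neighbours x, y:
        cut(v, x);  cut(v, y);  destroy v;  link(x, y)
    else if v is unlabelled and has no neighbour:  destroy v
```

Figure 1: Prediction and update on the skeleton.

**Theorem 11.** *Let $P$ be a binary Markov random field on a tree $T$ with $n$ vertices, with $0<P(u_v=1)<1$ for all $v$. The algorithm of Figure 1 uses $O(n)$ initialisation time and memory. On trial $t$ it outputs $\rho_a(v_t)=P(u_{v_t}=a,\mathcal D_{t-1})$, whose normalisation is the required marginal. With unit-cost arithmetic, the prediction and the update take worst-case time*
$$O\big(1+\chi^*(K_t)\big),\qquad K_t=K(L_{t-1}\cup\{v_t\}).$$
*Moreover, $\chi^*(K_t)\le\min\{\chi^*(T),\,2+\log(|L_{t-1}|+1)\}$.*

*Proof.* We show by induction that $K=K(L_{t-1})$ before trial $t$. Put $v=v_t$.

If $K$ is empty or already contains $v$, the prediction step plainly produces $K_t$. If $N(K,v)=\{x\}$, the path from $v$ first meets the subtree spanned by $L_{t-1}$ at $x$. If $N(K,v)=\{x,y\}$, it first meets that subtree at the median $z$, which lies strictly between $x$ and $y$. In these cases too the step produces $K_t$. The output is correct by Lemma 9.

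If $y_t\ne\emptyset$, then $K(L_t)=K_t$. Otherwise $v$ is the only unlabelled vertex that can have degree below three. Suppressing it changes no other degree. Deleting it as a leaf lowers the degree of its neighbour by one, and an unlabelled neighbour then still has degree at least two. So the update step produces $K(L_t)$.

A trial uses Lemma 10 at most once, and Lemma 9 and Theorem 8 a constant number of times. Every tree that occurs is a subtree of $K(L_{t-1})$, $K_t$ or $K(L_t)$, and hence a reduction of $K_t$. Lemma 3 gives both the time bound and the final inequality. □

## 4 Streams with locality

Call trial $t$ a *repeat* if $v_t$ was requested earlier. In that case let $t'<t$ be the latest trial with $v_{t'}=v_t$, and put $W_t=\{v_{t'},\dots,v_t\}$. We give an algorithm whose amortised cost depends on $K(W_t)$, however many vertices are labelled.

### 4.1 A self-adjusting structure

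We recall the structure of [11]. The rooted tree $T$ is partitioned into descending paths, initially single vertices. Each path is held in a binary search tree, with its top vertex leftmost. The root of that search tree is a *middle child* of the parent, in $T$, of the top of the path.

An *access* to $v$ has three passes.

1. Splay $x_0=v$ to the root of its search tree. While $x_j$ is a middle child of some vertex $x_{j+1}$, splay $x_{j+1}$ in its own search tree. Let $x_k$ be the last vertex splayed.
2. For $j=1,\dots,k$, make $x_{j-1}$ the right child of $x_j$. The former right child, if any, becomes a middle child.
3. Splay $v$, which is now at depth $k$ in the top search tree.

Give $T$ the factors (2), with a dummy edge of factor $1$ above the root. Write $x'$ for the parent of $x$ in $T$. Each vertex stores a vector $\gamma_x$ and $2\times2$ matrices $M_x,\beta_x$:
$$\gamma_x(b)=\prod_{y\text{ middle child of }x}\ \sum_c\beta_y(b,c),\qquad M_x(a,b)=\psi_{x'x}(a,b)\phi_x(b)\gamma_x(b),$$
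$$\beta_x=\beta_{\mathrm{left}(x)}\,M_x\,\beta_{\mathrm{right}(x)}.$$
A missing child contributes the identity matrix. The product $\gamma_x$ is represented as in Section 2.3. All these quantities are initialised bottom-up in $O(n)$ time.

Suppose $y$ is the root of a search tree whose path has top $p$. By induction, the row sums of $\beta_y$ are the belief-propagation message from $p$ to its parent. They do not depend on how the subtree below $p$ is represented. A rotation therefore changes only two matrices $\beta$. A step of pass 2 changes at most two terms of $\gamma_{x_j}$, after which we recompute $M_{x_j}$ and $\beta_{x_j}$. Each takes constant time.

After the access, $v$ is the root of the whole structure, and
$$\rho_b(v)=(\beta_{\mathrm{left}(v)}M_v)(1,b)\ \sum_c\beta_{\mathrm{right}(v)}(b,c).$$
Changing the observation at $v$ affects only $M_v$ and $\beta_v$. A trial thus consists of one access and constant further work.

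### 4.2 The amortised bound

We use the access lemma [11, Lemma 1]. Give the items of a binary search tree positive weights, let $s(x)$ be the total weight in the subtree of $x$, and let $\Phi=\sum_x\log s(x)$. If splaying $x$ takes $R$ rotations, then
$$\Delta\Phi\le3\log\frac{s(\mathrm{root})}{s(x)}-\max\{R-1,0\},\tag{4}$$
where sizes are taken before the splay. The case $R=0$ is trivial.

**Theorem 12.** *Under the assumptions of Theorem 11, this algorithm uses $O(n)$ memory and performs any $m$ trials exactly, in total time*
$$O\Big(m+n+n\chi^*(T)+\sum_{t\le m,\ t\text{ a repeat}}\chi^*(K(W_t))\Big).$$

*Proof.* Correctness was shown above. The quantities that follow are used only in the analysis.

Let $W(x)$ be the set of vertices requested from the latest request for $x$ onwards, or $V(T)$ if $x$ has not been requested. Put $\omega(x)=25^{-\chi^*(K(W(x)))}$. For a multiset $B$, let $\operatorname{top}_jB$ be the sum of its $j$ largest elements, or of all of them if there are fewer. Define
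$$s(x)=\omega(x)+s(\mathrm{left}(x))+s(\mathrm{right}(x))+\operatorname{top}_3\{s(y):y\text{ a middle child of }x\},$$
with missing children contributing zero, and let $\Phi=\sum_x\log s(x)$. Counting only three middle children is what makes the potential sensitive to $\chi^*$.

*Sizes are bounded.* Unfolding the definition shows that $s(x)$ is the total $\omega$-weight of a subtree $Q$ of $T$. A vertex of $Q$ is adjacent in $Q$ to at most its parent, its successor on its path, and three other children. So $Q$ has maximum degree at most five.

Order the vertices of $Q$ from most to least recently requested, with unrequested ones last. If $z$ is the $i$-th, then $W(z)$ contains the first $i$. Their skeleton has maximum degree at most five and at least $i-1$ edges. Lemma 3 gives $\omega(z)\le(i-1)^{-2}$ for $i\ge2$. Hence at all times
$$25^{-\chi^*(T)}\le\omega(x)\le s(x)\le1+\pi^2/6<3.\tag{5}$$

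Now consider an access to $v$, and put $\ell=\log(3/\omega(v))$.

*Pass 1.* Regard $\omega(x)$ plus the $\operatorname{top}_3$ term as the weight of item $x$. Rotations preserve the size of the root of each search tree, so they preserve all item weights. The item weight of $x_j$ is at least the size of the root of the preceding search tree. The logarithms in (4) therefore telescope.

If splay $j$ takes $R_j$ rotations and $R^+=\sum_j\max\{R_j-1,0\}$, this pass has $\Delta\Phi\le3\ell-R^+$.

*Pass 2.* Write $s$ and $s'$ for the sizes before and after the pass. Only those of $x_1,\dots,x_k$ can change. Fix $j\ge1$ and, before the pass, let

- $c=\omega(x_j)+s(\mathrm{left}(x_j))$ and $r=s(\mathrm{right}(x_j))$;
- $B$ be the multiset of sizes of the middle children of $x_j$ other than $x_{j-1}$.

Then
$$s(x_j)-s(x_{j-1})\ge c+r+\operatorname{top}_2B,$$
$$s'(x_j)-s'(x_{j-1})=c+\operatorname{top}_3(B\cup\{r\})\le c+r+\tfrac32\operatorname{top}_2B .$$
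Since $s'(x_0)=s(x_0)$, summing gives $s'(x_j)\le\frac32s(x_j)$ for every $j$. So this pass has $\Delta\Phi\le k\log\frac32\le0.6k$.

*Pass 3.* There are $k$ rotations, so (4) and (5) give $\Delta\Phi\le3\ell-k+1$.

*Reweighting.* The request resets $\omega(v)$ to $1$. Every other set $W(x)$ can only grow, so by Lemma 3 no other weight increases. As $v$ is now the root, only $s(v)$ can increase. By (5), $\Delta\Phi\le\ell$.

Adding the four bounds, the change in potential over the whole trial satisfies
$$R^++0.4k\le7\ell+1-\Delta\Phi .$$
The trial takes $O(1+R^++k)$ time. On a repeat, $\ell=O(1+\chi^*(K(W_t)))$. On each of the at most $n$ other trials, $\ell=O(1+\chi^*(T))$. By (5), $\Phi$ stays in an interval of length $O(n+n\chi^*(T))$. Summing over the trials proves the theorem. □
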